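# Coded Gradient Push: Near-Optimal Distributed Training on Every Directed Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip methods such as Stochastic Gradient Push can train a model over one-way links, but their guarantees do not say how fast training can be when those links are slow. We determine the optimal wall-clock time of smooth non-convex stochastic optimization on every directed network, up to polylogarithmic factors. Bandwidths, delays and worker speeds are arbitrary, and no symmetry, server or bound on path lengths is assumed. The workers draw from a common dataset and may be assigned the same example. The answer is a combinatorial quantity defined by maximum flows. The lower bound holds for arbitrary randomized computation and message encoding, on arbitrary time-varying networks. The matching algorithm, Coded Gradient Push, runs on static and periodic networks.

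## 1 Introduction

Data-parallel training alternates between computing stochastic gradients and exchanging them. When links are slow, the exchange sets the pace. Stochastic Gradient Push (SGP), analyzed by Assran et al. (2019), replaces exact averaging by one-way messages and keeps the asymptotic rate of parallel SGD on non-convex objectives.

That guarantee counts iterations, whereas its motivation is running time under limited bandwidth. Assran et al. also propose combining inexact averaging with quantization and local steps. Both points lead to one question: *given a directed network, what is the least time in which any algorithm can train on it?*

When every link has the same bandwidth in both directions, Tyurin (2026) answers this question for a restricted class of algorithms. The best method selects one well-connected set of workers and runs AllReduce on it. On directed networks this recipe fails for three reasons. First, links may be so thin that no node can send a whole vector, although the workers can do so jointly. Second, many nodes need the same sum, and computing a sum at several receivers is in general not governed by cuts (Rai & Dey, 2012; Ramamoorthy & Langberg, 2013). Third, the best set of workers may change from one step to the next.

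We overcome all three obstacles. Our contributions are as follows. 1) We define the *level* of a node at a given time through maximum flows, and prove that no algorithm finds an $\varepsilon$-stationary point before level $\Omega(L\Delta/\varepsilon^2)$ is reached. 2) We introduce Coded Gradient Push (CGP), which attains this bound up to logarithmic factors. Its main ingredient is a code that delivers an exact mini-batch gradient to many receivers under a cut condition alone. 3) For static directed networks and small enough $\varepsilon$, we conclude that the optimal time is
$$\widetilde\Theta\big(\theta^*\,L\Delta/\varepsilon^2\big),$$
where the *step time* $\theta^*$ is defined by a one-step flow condition. For example, there are directed networks on $n$ nodes with $\theta^*\le4$ on which mini-batch SGD with any fixed AllReduce group needs time $\Omega(\sqrt n)$ per step.

The upper bound has two important conditions. Several workers must be able to evaluate the same example and obtain the same result, as with a shared dataset and a seeded data loader. The network must also be known in advance and be static or periodic. For strictly private data streams, and for aperiodic networks, we prove only the lower bound.

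## 2 Preliminaries

**Problem formulation.** The nodes start from $0\in\mathbb R^d$ and minimize $f(x)=\mathbb E_{\xi\sim\mathcal D}F(x;\xi)$. A run *succeeds* if its output $\hat x$ satisfies $\|\nabla f(\hat x)\|\le\varepsilon$.

**Networks.** There are $n$ nodes, and time is a non-negative integer. An *event* $(i,k)$ is node $i$ at time $k$. A network consists of the following objects, finitely many up to each time.

- A *link* $e$ goes from $(i,k)$ to $(j,k')$ with $k'>k$. It carries a string of $c_e\ge1$ bits.
- A *memory edge* of infinite capacity goes from each $(i,k)$ to $(i,k+1)$.
- A *call* to the gradient oracle is issued at $(i,k)$ and answered at $(i,k')$ with $k'>k$.

Nodes with calls are workers. The others are switches.

A network is *static* if it has bandwidths $b_{ij}\ge0$, delays $\tau_{ij}\ge1$ and compute times $h_i$ as follows. If $b_{ij}>0$, then for every $k$ a link of $b_{ij}$ bits goes from $(i,k)$ to $(j,k+\tau_{ij})$. Worker $i$ issues a call at every multiple of $h_i$, and it is answered $h_i$ later. We take the $h_i$ to be powers of two. No relation between $b_{ij}$ and $b_{ji}$ is assumed.

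**Algorithms.** Let $\xi_1,\xi_2,\dots$ be independent examples from $\mathcal D$. The nodes know the network and share a random seed. The seed assigns an example index to each call and selects the event that produces the output. A call with index $l$ and query $x$ returns $F(x;\xi_l)$ and $\nabla F(x;\xi_l)$. Distinct indices give the usual model of independent samples.

Messages, queries and the output are arbitrary measurable functions of the seed and the local history. This covers gossip, local steps, quantization, sparsification, error feedback and their combinations.

**Flows.** For a set $W$ of events, $\operatorname{cap}(W)$ is the total capacity of the edges entering $W$. The maximum flow from a set $X$ of events to an event $w$ is
$$\operatorname{flow}(X\to w)=\min\{\operatorname{cap}(W): w\in W,\ W\cap X=\emptyset\},$$
with value $\infty$ if $w\in X$. The flow from a set of calls is the flow from the events at which they are answered.

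Since $\operatorname{cap}$ is submodular, $\operatorname{flow}(\cdot\to w)$ is monotone, submodular and subadditive. It is also *transitive*: if $X$ has flow at least $\delta$ to every event of $Y$, and $Y$ has flow at least $\delta$ to $w$, then so does $X$. Indeed, a set $W\ni w$ of capacity below $\delta$ meets $Y$, and therefore meets $X$.

**Levels.** A set of calls *$(\delta,m)$-feeds* $w$ if it contains $m$ disjoint groups, each of which has flow at least $\delta$ to $w$. Each group is tested separately, so the groups do not compete for capacity.

Let $A_0$ be the set of all events. Let $A_{j+1}$ be the set of events that are $(\delta,m)$-fed by the calls issued in $A_j$. The sets $A_j$ decrease with $j$ and are closed under memory edges. Events in $A_j$ have *level* at least $j$. We write $T_j$ for the earliest time of an event in $A_j$.

**Step time.** For a static network, $\theta^*$ is the least positive integer $\theta$ for which there are a nonempty set $A$ of nodes and integer offsets $(o_i)_{i\in A}$ with the following property:

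> If every worker $i\in A$ makes calls back to back from time $o_i$, these calls $(\delta,m)$-feed the event $(j,o_j+\theta)$ for every $j\in A$.

## 3 Coded Gradient Push

CGP executes mini-batch SGD with batch size $\mu$. Time is divided into *stages*. At the end of stage $j$, the current model is known to a set $B_j$ of nodes, and $B_0$ contains all nodes. The calls of stage $j$ are made by nodes of $B_{j-1}$. They are given $\mu$ colors so that each color class has a large flow to every node of $B_j$. Calls of one color evaluate the same example.

One SGD step takes $\rho=\lceil\log_2(2n)\rceil$ stages. All messages are linear combinations over a prime field $\mathbb F_p$.

> **Algorithm 1: Coded Gradient Push**
>
> **Require:** step size $\gamma$, step budget $K$, block length $\kappa$, and independent shared vectors $u_{k,l}$, uniform on $[0,1)^d$.
>
> 1. Set $Z^{(0)}=0\in\mathbb Z^d$. Draw $k^*$ uniformly from $\{0,\dots,K-1\}$. Write $x^{(k)}=-\frac{\gamma\varepsilon}{\mu\sqrt d}Z^{(k)}$.
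> 2. **For** $k=0,\dots,k^*-1$:
>    1. Run the stages $j=k\rho+1,\dots,(k+1)\rho$ in order, repeating each one for every block of $\kappa$ coordinates. In stage $j$:
>       - each call of color $l$ computes $g_l=\lfloor \frac{\sqrt d}{\varepsilon}\nabla F(x^{(k)};\xi_{k\mu+l})+u_{k,l}\rfloor$;
>       - the nodes run the code of Lemma 7 on the current block of $g_1,\dots,g_\mu$;
>       - the nodes of $B_{j-1}$ multicast the current block of $Z^{(k)}$ to $B_j$.
>    2. Each node of $B_{(k+1)\rho}$ decodes $\sum_l g_l$ and sets $Z^{(k+1)}=Z^{(k)}+\sum_lg_l$, taking residues in $(-p/2,p/2)$.
> 3. A node of $B_{k^*\rho}$ outputs $x^{(k^*)}$.

**Computing the sum.** Workers of one color hold the same vector. They can therefore invert the network's transfer matrix together, without talking to each other. This serves any set of receivers whose demands can be routed simultaneously. When the demands are too large for some cut, we replace them by a demand of less than half the size in the preceding stage. After $\rho$ stages no demand is left (Appendix B).

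**Scheduling the stages.** Different parts of a network can be at different levels at the same time and compete for the same links. We remove this competition by giving stage $j$ a length proportional to the largest power of two dividing $j$. This one schedule keeps up with the levels of every periodic network (Appendix A).

## 4 Theoretical guarantees

We use the following assumptions. The first two define the problem class. The last two concern the network and are used only in Theorem 2.

1. (Smoothness) $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
2. (Bounded variance) $\mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
3. (Periodicity) There is an integer $P\ge1$ such that, for each $s\ge0$, the windows $[aP2^s,(a+1)P2^s]$, $a=0,1,\dots$, are time shifts of one another. A window consists of the links and calls lying entirely inside it.
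4. (Word-sized messages) Every link carries at least $C\Lambda$ bits, with $\Lambda$ defined below.

Static networks satisfy Assumption 3 with $P=1$. The one-peer exponential graph used for SGP satisfies it with $P=O(\log n)$.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive universal constants. Fix a small universal $c_0$ and put
$$R=\frac{L\Delta}{\varepsilon^2},\quad \Lambda=\log_2\!\Big(ndR\Big(2+\frac{\sigma^2}{\varepsilon^2}\Big)\Big),\quad m=1+\Big\lfloor \frac{c_0\sigma^2}{\varepsilon^2}\Big\rfloor,\quad \delta=\Big\lceil\frac{c_0d}{\Lambda^2}\Big\rceil .$$
We assume $R\ge C$. Levels and $\theta^*$ refer to these values of $\delta$ and $m$.

**Theorem 1.** *Consider any network and any $T<T_{\lceil cR\rceil}$. Let $N$ be the number of calls issued by time $T$, and suppose that $d\ge C\Lambda(\Lambda+\log(N+1))$. For every algorithm that runs for time $T$, there is a problem satisfying Assumptions 1–2 on which it succeeds with probability at most $1/4$.*

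The levels can also be attained.

**Theorem 2.** *Under Assumptions 1–4, CGP succeeds with probability at least $3/4$ within time*
$$C\Lambda^7\,T_{\lceil C\Lambda^4R\rceil}+C\Lambda^{10}RP .$$

The two theorems agree up to logarithmic factors in the time and in $R$, and up to one period per step. Since $T_j\ge j$, the second term costs only logarithmic factors when $P$ is polylogarithmic.

For static networks the result takes a simpler form. Let $T^*$ be the least time in which some algorithm succeeds with probability at least $1/2$ on every problem satisfying Assumptions 1–2.

**Theorem 3.** *On every static directed network with at least one worker, if $R\ge Cn$ and $d\ge C\Lambda(\Lambda+\log\min_ih_i)$, then*
$$c\,R\,\theta^*\;\le\;T^*\;\le\;C\Lambda^{12}R\,\theta^* .$$

The proofs are in Appendix C. Thus no combination of gossip, compression and local steps improves on CGP by more than logarithmic factors, however asymmetric the network is.

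## 5 Related Work

SGP combines the PushSum protocol of Kempe et al. (2003) with stochastic gradients (Nedić & Olshevsky, 2016; Assran et al., 2019). Liang et al. (2023) give nearly tight iteration bounds for column-stochastic mixing in terms of a spectral gap and a skewness parameter. Their lower bound is a worst case over matrices with those parameters, and their messages are whole vectors. Our bounds hold for each network and count bits.

The closest results concern wall-clock time. Tyurin & Richtárik (2024) study networks on which whole vectors are sent. Tyurin (2025) treats a star with different upload and download speeds. Tyurin (2026) treats all networks with symmetric bandwidths, up to a factor $\log^{14}(n+1)$. The lower bounds in the last two papers apply to zero-respecting methods with data-independent sparsifiers. We remove the restrictions on topology, computation and encoding. Their algorithms, unlike ours, need no repeated examples.

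Our lower bound follows the chain constructions of Carmon et al. (2020) and uses the rarely informative oracle of Arjevani et al. (2023). The chain is folded into a binary counter, so that each step involves almost $d$ fresh bits. Oracle lower bounds in low dimension are studied by Bubeck & Mikulincer (2020) and in arXiv:2612.39689 and arXiv:2612.42959. We claim no novelty for low dimension itself. The study of bit complexity in distributed optimization goes back to Tsitsiklis & Luo (1987).

CGP builds on multicast network coding (Ahlswede et al., 2000; Li et al., 2003; Jaggi et al., 2005) and the transfer matrices of Koetter & Médard (2003). Replicating examples comes from gradient coding (Tandon et al., 2017), where Ye & Abbe (2018) use it to shorten the messages sent to a master. Lemma 5 is the sampling argument for disjoint polymatroid bases of Călinescu et al. (2009). The stage lengths resemble the restart schedule of Luby et al. (1993), and Lemma 6 adapts a standard argument about cycle means. The main new steps in the upper bound are Lemmas 4 and 7.

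## 6 Examples

**An asymmetric star.** Take $n$ workers with compute time $h$. Join each to a switch by an uplink of bandwidth $b$ and a downlink of bandwidth $B$, both with delay $\tau$.

In time $\theta$ the workers make about $n\theta/h$ calls. A group that contains no call of the receiver needs calls from at least $\delta/(\theta b)$ distinct workers, and it needs $\theta B\ge\delta$. Assigning calls to groups cyclically attains these counts up to constants. Hence
$$\theta^*\asymp\min\Big\{mh,\ \ h+\tau+\frac{mh}{n}+\frac{\delta}{B}+\frac{\delta}{nb}+\sqrt{\frac{\delta mh}{nb}}\Big\}.$$
Apart from the delay and logarithms, this is the formula of Tyurin (2025). The square-root term arises here from counting groups.

**A ring with one slow link.** Take switches $0,\dots,r$ and $r$ clusters of $m$ workers, with $h=1$. Switch $a-1$ sends to every worker of cluster $a$, and each of these sends to switch $a$. These links have bandwidth $d$. A final link from switch $r$ to switch $0$ has bandwidth $d/r$, where $r$ divides $d$. All delays are $1$.

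Giving cluster $a$ the offset $r-a$ shows that $\theta^*\le4$. The model travels around the ring and crosses the slow link once every $r$ steps. In contrast, any two workers need time at least $r$ to exchange $d$ bits in both directions, and one worker needs time $m$ for a batch. For $r=m\asymp\sqrt n$, every fixed AllReduce group therefore needs time $\Omega(\sqrt n)$ per step.

## 7 Conclusion

With a common dataset, the optimal training time on a directed network is determined by one flow condition: a node advances by a step when about $\sigma^2/\varepsilon^2$ disjoint groups of gradient computations can each send it about $d$ bits. It remains open whether this bound can be attained with strictly private samples or on aperiodic networks, and whether choosing examples adaptively can beat it. We have not optimized the logarithmic factors or the cost of constructing the codes.

# Supplementary Material

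For $j\ge1$, let $\nu(j)$ be the exponent of the largest power of two dividing $j$.

## A Communication Topology

**Definition of the stages.** Suppose that Assumption 3 holds. Fix $D=2^H$ with $H\ge1$ and $T_D<\infty$. Let $U$ be the least number of the form $P2^a$, $a\ge0$, with $U\ge2HT_D/D$. Put
$$\delta'=\lceil\delta/(H+1)^2\rceil,\qquad m'=\lceil m/(H+1)^2\rceil .$$
Stage $j\ge1$ is a copy of the window $[0,U2^{\nu(j)}]$. Starting from $B_0=\{1,\dots,n\}$, define the following sets inside stage $j$:

- $Q_j$ consists of the calls made by nodes of $B_{j-1}$;
- $X_j$ consists of the events that are $(\delta',m')$-fed by $Q_j$;
- $E_j$ consists of the events $w$ with $\operatorname{flow}(X_j\to w)\ge\delta'$;
- $B_j$ consists of the nodes whose final event is in $E_j$.

By transitivity, $E_j$ contains every event to which it has flow at least $\delta'$. In particular, a node with any event in $E_j$ belongs to $B_j$.

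**Lemma 4.** *$B_j$ is nonempty for every $j\le D/2$.*

*Proof.* The *prefixes* of an integer $j\ge0$ are the numbers $2^r\lfloor j/2^r\rfloor$ for $r\ge0$. A prefix of a prefix of $j$ is a prefix of $j$. Every prefix of $j+1$ is either $j+1$ itself or a prefix of $j$.

An *$s$-cell* is an interval $[aU2^s,(a+1)U2^s)$. An event $(i,k)$ of the original network *holds* $j$ if $j=0$ or $(i,\,k\bmod U2^{\nu(j)})\in E_j$. In either case $i\in B_j$. Define
$$\Gamma(k)=\sum_{s=0}^{H-1}2^s\Big\lfloor\frac{k}{U2^s}\Big\rfloor\le\frac{Hk}{U}.$$

*Claim.* If $a\le D$, $k\le T_D$ and $(i,k)\in A_a$, then $(i,k)$ holds all prefixes of some $j\ge0$ with $a-\Gamma(k)\le j\le a$.

For $a=0$, take $j=0$. Now let $w=(i,k)\in A_{a+1}$. Take $m$ groups that feed $w$, and discard their calls that are answered after time $k$. Each remaining call $q$ is issued at an event of $A_a$ at some time $k_q<k$. By induction, this event holds all prefixes of some $j_q\in[a-\Gamma(k_q),a]$.

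Let $s_q$ be the least $s$ for which $k_q$ and $k$ lie in the same $s$-cell. Then $s_q\le H$, because $T_D<U2^H$. The two times lie in different cells at every smaller scale, so $\Gamma(k)-\Gamma(k_q)\ge2^{s_q}-1$. Hence $j_q\ge a_{s_q}$, where
$$a_s=\max\{0,\ a-\Gamma(k)+2^s-1\}.$$

Give $q$ the *type* $(s,j)$, where $s=s_q$ and $j$ is the smallest prefix of $j_q$ that is at least $a_s$. If $a_s=0$, then $j=0$. Otherwise $j-2^{\nu(j)}<a_s\le j$, so $j=2^r\lceil a_s/2^r\rceil$ with $r=\nu(j)\le H$. There are therefore at most $(H+1)^2$ types.

By subadditivity, each group has a type whose calls have flow at least $\delta'$ to $w$. One type $(s,j)$ serves at least $m'$ groups. The calls of this type thus $(\delta',m')$-feed $w$. They are issued in the $s$-cell of $w$, at events that hold all prefixes of $j$.

Put $j^+=2^s\lfloor(j+1)/2^s\rfloor$. Then
$$a+1\ \ge\ j^+\ \ge\ j+1-(2^s-1)\ \ge\ a+1-\Gamma(k).$$
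Let $j'$ be a nonzero prefix of $j^+$. Since $\nu(j')\ge s$, the chosen calls and $w$ lie in one $\nu(j')$-cell. By Assumption 3 we may shift this cell onto stage $j'$. There are two cases.

- If $j'$ is a prefix of $j$, the shifted issuing events lie in $E_{j'}$. They have flow at least $\delta'$ to the shifted $w$.
- If $j'=j+1$, the calls are made by nodes of $B_j$. The shifted $w$ then lies in $X_{j+1}$.

In both cases $w$ holds $j'$, which proves the claim.

Apply the claim to an event of $A_D$ at time $T_D$. Since $\Gamma(T_D)\le D/2$, some $B_j$ with $j\ge D/2$ is nonempty. If $B_{j-1}$ were empty, then $B_j$ would be empty too. So all earlier sets are nonempty. ∎

**Lemma 5.** *Let $g=\lceil\log_2(2nm\delta)\rceil$ and $\mu=\max\{1,\lfloor m'/g\rfloor\}$. The calls in $Q_j$ can be given $\mu$ colors so that each color class has flow at least $\delta'$ to the final event of every node of $B_j$.*

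*Proof.* By transitivity, it suffices to obtain flow $\delta'$ to the earliest event in $X_j$ of each node that has one. This is immediate if $\mu=1$, so assume $\mu>1$.

Fix such an event $w$ and put $\Phi(Y)=\min\{\delta',\operatorname{flow}(Y\to w)\}$. This function is integer-valued, monotone and submodular. Write $\Phi(q\mid Y)=\Phi(Y\cup\{q\})-\Phi(Y)$. Each of the $m'$ disjoint groups has value $\delta'$. Averaging over the groups gives, for every set $Z$ of calls,
$$\delta'-\Phi(Z)\le\frac1{m'}\sum_{q\in Q_j}\Phi(q\mid Z).$$

Let $X$ contain each call independently with probability $1/m'$. Order the calls, and let $X_{<q}$ be the part of $X$ before $q$. For fixed $Y$,
$$\mathbb E\,\Phi(Y\cup X)-\Phi(Y)=\frac1{m'}\sum_q\mathbb E\,\Phi(q\mid Y\cup X_{<q})\ge\frac1{m'}\sum_q\mathbb E\,\Phi(q\mid Y\cup X)\ge\mathbb E[\delta'-\Phi(Y\cup X)].$$
So adding $X$ at least halves the deficit $\delta'-\Phi$ in expectation. The union of $g$ independent copies of $X$ therefore has a positive deficit with probability at most $\delta'2^{-g}$.

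This union contains each call independently with probability at most $g/m'\le1/\mu$. By monotonicity, the same failure bound holds for one class of a uniformly random coloring. A union bound over nodes and colors gives failure probability at most $n\mu\delta'2^{-g}<1$. ∎

**Lemma 6.** *In a static network, $T_k\le2k\theta^*$ for all $k$, and $T_k\ge k\theta^*/4$ for $k\ge2n$.*

*Proof.* Take $A$ and offsets for $\theta=\theta^*$, shifted so that the least offset is $0$. We show by induction that $(i,2(o_i+k\theta))\in A_k$ for every $i\in A$. This is clear for $k=0$.

For the inductive step, map each time $u$ in the definition of $\theta^*$ to $2(u+k\theta)$. Each link maps to a link that arrives early enough. The $r$-th call of worker $i$ issued from time $2(o_i+k\theta)$ on is answered by time
$$2(o_i+k\theta)+(r+1)h_i\le2(o_i+rh_i+k\theta).$$
So the groups and their flows are preserved. This proves the upper bound.

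For the lower bound, let $\theta=\lceil T_k/(k-n)\rceil$. Since $T_k\ge k\ge2n$, we have $\theta\le4T_k/k$. Let $T_j(i)$ be the first time at which node $i$ is in $A_j$, and set
$$o_i=\min_{0\le j\le k}\big(T_j(i)-j\theta\big).$$

Suppose that $o_i<0$. The minimum is then attained at some $j\ge1$. The event $(i,o_i+j\theta)$ is fed by calls that nodes $i'$ issue at times at least $T_{j-1}(i')\ge o_{i'}+(j-1)\theta$. Only nodes with $o_{i'}<o_i+\theta$ can contribute. Shift time by $(j-1)\theta$. It follows that back-to-back calls of these nodes, started at their offsets, feed $(i,o_i+\theta)$.

The least offset is at most $T_k-k\theta\le-n\theta$. Sort the offsets, and let $A$ consist of the nodes before the first gap of size at least $\theta$, or of all nodes if there is no such gap. Every $i\in A$ has $o_i<0$, and every node with offset below $o_i+\theta$ lies in $A$. After adding a constant to the offsets, $A$ shows that $\theta^*\le\theta$. ∎

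## B Implementation Details

We use the following published result.

**Multicast theorem** (Ahlswede et al., 2000; Li et al., 2003; for the field size, Jaggi et al., 2005). *Consider a finite acyclic gra with integer capacities, measured in symbols of $\mathbb F_p$. If a source has flow at least $\kappa$ to each of at most $p$ receivers, there is an $\mathbb F_p$-linear code that delivers $\kappa$ source symbols to all of them.*

The next lemma is the corresponding statement for sums. In it, capacities and flows are measured in symbols.

**Lemma 7.** *Consider $\rho=\lceil\log_2(2n)\rceil$ consecutive stages, renumbered $1,\dots,\rho$, with node sets $B_0,\dots,B_\rho$ and integer link capacities $c'_e$. In stage $j$, let $S_{j,1},\dots,S_{j,\mu}$ be sets of events at nodes of $B_{j-1}$. Suppose that each $S_{j,l}$ has flow at least $\kappa\ge1$, within the stage, to the final event of every node of $B_j$.*

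*Suppose also that every event of $S_{j,l}$ knows $g_l\in\mathbb F_p^\kappa$, where $p>\max\{n,\mu\}$. Then there is a linear code, using at most $3c'_e$ symbols on each link, after which every node of $B_\rho$ knows $G=\sum_lg_l$.*

*Proof.* Identify the final events of each stage with the initial events of the next. A *demand* $z_j$ assigns non-negative integers to the events of $B_j$ at the end of stage $j$. Write $z_j(W)$ for its sum over $W$ and $|z_j|$ for its total.

**Step 1: splitting the demands.** Let $z_\rho$ equal $\kappa$ at every node of $B_\rho$. For $j=\rho,\dots,1$, start with $z=z_j$ and $z_{j-1}=0$, and work inside stage $j$.

Suppose that for some color $l$ there is a set $W$, disjoint from $S_{j,l}$, with $2\operatorname{cap}(W)<z(W)$. For this color, choose $W$ to minimize $2\operatorname{cap}(W)-z(W)$. Any $W'\supseteq W$ disjoint from $S_{j,l}$ has $z(W')\ge z(W)$, and hence $\operatorname{cap}(W')\ge\operatorname{cap}(W)$.

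By max-flow min-cut, there is therefore an integer flow from $S_{j,l}$ that saturates every edge entering $W$. Its paths stay outside $W$ until their last edge. Let $s(i)$ be the amount originating at node $i\in B_{j-1}$, so that
$$|s|=\operatorname{cap}(W)<z(W)/2 .$$
Add $s$ to $z_{j-1}$. Call the events of $W$ with positive demand *deferred*, and set their demand to zero. Repeat as long as such a pair $(l,W)$ exists, and let $\bar z_j$ be the demand that remains.

We record a property of this construction:

(∗) *Supplies $z_{j-1}$ at the start of stage $j$ can send $\kappa$ units to any one deferred event $w$ of that stage.*

To see this, let $(l,W)$ be the pair that deferred $w$, and take a flow of value $\kappa$ from $S_{j,l}$ to $w$. Keep each path from its last entry into $W$ onward. Extend it backward along the saturating flow, and then along memory edges. The backward parts use links outside $W$ and the forward parts use links inside $W$, so all capacities are respected.

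We have $|z_{j-1}|\le|z_j|/2$, so $|z_0|\le n\kappa2^{-\rho}<\kappa$. By (∗), nothing is deferred in stage $1$. Thus $z_0=0$.

**Step 2: the remaining demands suffice for multicast.** In the concatenation of all stages, add a virtual source. For every $j$, join it to the final events of stage $j$ with capacities $\bar z_j$.

Let $X$ be a set of events that contains the last event of some node of $B_\rho$. Let $j$ be the least index with $\operatorname{cap}(X)+z_j(X)\ge\kappa$. Such an index exists, because $j=\rho$ qualifies.

If $j=0$, then $\operatorname{cap}(X)\ge\kappa$. If $j\ge1$, then $X$ contains no event deferred in stage $j$, since otherwise (∗) would make $j-1$ qualify. So $\bar z_j(X)=z_j(X)$. In both cases,
$$\operatorname{cap}(X)+\sum_{j'}\bar z_{j'}(X)\ge\kappa .$$

The multicast theorem now gives a code, with $c'_e$ symbols per link, by which the virtual source could send $G$ to all of $B_\rho$. In this code the virtual source delivers $Y_jG$ at the end of stage $j$, for a fixed $|\bar z_j|\times\kappa$ matrix $Y_j$. It remains to produce these symbols without the virtual source.

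**Step 3: computing $Y_jG$.** Give each link of stage $j$ a further $2c'_e$ symbols. By the stopping rule of Step 1 and max-flow min-cut, each color separately can route the whole demand $\bar z_j$ under these capacities.

Split the edges into unit edges, using sufficiently many for each memory edge. Attach one output terminal to each unit of demand. For each color, fix $|\bar z_j|$ edge-disjoint paths to the outputs, and attach an input terminal at the start of each path.

At every event, let each outgoing symbol be a linear combination of the incoming symbols, with indeterminate coefficients. Let $M_l$ be the square transfer matrix from the inputs of color $l$ to the outputs. The polynomial $\det M_l$ is nonzero: setting the coefficients along its paths to $1$ and all others to $0$ gives a permutation matrix.

The graph is acyclic, so $M_l$ depends on any one coefficient through a linear term of rank at most one. Hence $\prod_l\det M_l$ has degree at most $\mu<p$ in each variable. Some assignment in $\mathbb F_p$ therefore makes every $M_l$ invertible.

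All sources of color $l$ know $g_l$. Each injects its own entries of $M_l^{-1}Y_jg_l$. By linearity, the outputs are $\sum_lY_jg_l=Y_jG$. ∎

## C Proofs of Theoretical Guarantees

Section C.1 constructs the hard problems. Section C.2 shows that progress on them cannot outrun the levels. Section C.3 proves the theorems.

### C.1 The hard problems

Fix integers $J,d'\ge1$ and write $x=(x_1,\dots,x_J)$ with $x_j\in\mathbb R^{d'}$. Let
$$\eta(z)=\sqrt{1+\|z\|^2},\qquad y(z)=\nabla\eta(z)=z/\eta(z).$$
The map $y$ and its first two derivatives are bounded by universal constants.

Fix a smooth non-decreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $r_j=(3/2)^j$ and
$$\psi_j(s)=4\int_0^s\chi(u)\,\chi(2r_j+1-u)\,du .$$
Then $\psi_j$ is non-decreasing, vanishes for $s\le0$, and is at most $12r_j$. Its slope is $4$ on $[1,2r_j]$.

Consider the complete binary tree with leaves $0,\dots,2^J-1$. Number its inner vertices $t=1,\dots,2^J-1$ from left to right. Vertex $t$ has height $j(t)=\nu(t)+1$. Leaf $t-1$ lies in its left subtree, and leaf $t$ lies in its right subtree.

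Vertex $t$ has a *secret* unit vector $v_t\in\mathbb R^{d'}$ and a *hint* $a_t\in\mathbb R^{d'}$. With $j=j(t)$, set
$$s_t=\langle v_t,x_j\rangle-\tfrac12\eta(x_j),\qquad\chi_t=\chi(s_t/r_j-1).$$
We say that $x$ *hits* $t$ if $s_t>0$.

Leaf $t-1$ has value $128\big(1+\langle a_t,y(x_{j(t)})\rangle\big)$, and the last leaf has value $0$. Let $I_0=256$ and $I_j=2I_{j-1}+12r_j$, so that $I_j\le292\cdot2^j$. An inner vertex $t$ of height $j$ has value
$$V_t=\psi_j(s_t)+(1-\chi_t)V_{\rm left}+\chi_t\,(I_{j-1}+V_{\rm right}).$$
Finally, define
$$F_a(x)=\sum_{j=1}^J\eta(x_j)-V_{\rm root},\qquad f=F_v,$$
where $F_v$ is the case $a_t=v_t$ for all $t$.

Let $\pi_t$ be the product of the factors $\chi_{t'}$ or $1-\chi_{t'}$ along the path to leaf $t-1$. The hint $a_t$ enters $F_a$ only through the term $-128\,\pi_t\langle a_t,y(x_{j(t)})\rangle$. Two locality properties follow from the definitions.

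- **(L1)** If $x$ does not hit $t$, then $\chi_t$, $\psi_{j(t)}(s_t)$ and their gradients vanish at $x$.
- **(L2)** If $t\ge2$ and $x$ does not hit $t-1$, then $\pi_t$ vanishes near $x$, because it contains the factor $\chi_{t-1}$.

**Lemma 8.** *There is a universal $C_1\ge1$ such that $f(0)-\inf f\le C_12^J$ and $\nabla f$ is $C_1$-Lipschitz. If the hints are random with $\mathbb Ea_t=v_t$, then $\mathbb EF_a=f$, $\mathbb E\nabla F_a=\nabla f$, and*
$$\mathbb E\|\nabla F_a(x)-\nabla f(x)\|^2\le C_1\max_t\mathbb E\|a_t-v_t\|^2 .$$

*Proof.* Take $a=v$. By induction, values at height $j$ lie in $[0,I_j]$. Since $\eta$ is minimized at $0$, this gives the first claim.

Next, $\|\nabla s_t\|\le3/2$ and $\|\nabla^2s_t\|\le1/(2\eta(x_j))$. Wherever $\chi_t$ varies, we have $r_j\le s_t\le\eta(x_j)/2$. Therefore
$$\|\nabla\chi_t\|\le C/r_j,\qquad\|\nabla^2\chi_t\|\le C/r_j^2 .$$

Let $G_j$ be the supremum of the gradient norms of values at height $j$. Then $G_j\le G_{j-1}+C+CI_{j-1}/r_j$, so $G_j\le C(4/3)^j$. Differentiating twice gives
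$$\nabla^2V_t=\nabla^2[\psi_j(s_t)]+(1-\chi_t)\nabla^2V_{\rm left}+\chi_t\nabla^2V_{\rm right}+\mathcal E,$$
where
$$\|\mathcal E\|\le C\big(I_{j-1}/r_j^2+G_{j-1}/r_j\big)\le C(8/9)^j .$$
The first term has bounded norm and acts only on block $j$. The leaves have bounded Hessians. By induction, for every direction $u$,
$$|u^\top\nabla^2V_{\rm root}\,u|\le C\sum_j\|u_j\|^2+C\Big(1+\sum_j(8/9)^j\Big)\|u\|^2\le C'\|u\|^2 .$$
The Hessian of $\sum_j\eta(x_j)$ has norm at most $1$, which proves smoothness.

Finally, $F_a-f=-128\sum_t\pi_t\langle a_t-v_t,y(x_{j(t)})\rangle$. We have $\sum_t\pi_t\le1$, and induction on the tree gives $\sum_t\|\nabla\pi_t\|\le\sum_jC/r_j\le C'$. Unbiasedness follows by linearity, and the variance bound by Minkowski's inequality. ∎

**Lemma 9.** *If $\|\nabla f(x)\|\le1/4$, then $x$ hits $2^J-1$.*

*Proof.* We descend from the root. Suppose that we have reached a vertex $t$ of height $j$, and that the factors on the path to it all equal $1$ near $x$. Write $v=v_t$, $y=y(x_j)$, $\eta=\eta(x_j)$ and $\phi=\langle v,y\rangle$.

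Near $x$, the function $f$ depends on $x_j$ only through $\eta$, $\psi_j(s_t)$, $\chi_t$ and leaf $t-1$. Hence
$$g:=-\nabla_{x_j}f=(\alpha+\beta)v-(1+\alpha/2+\beta\phi)\,y,$$
where $\beta=128\pi_t/\eta\ge0$ and
$$\alpha=\psi_j'(s_t)+\frac{\chi'(s_t/r_j-1)}{r_j}\,(I_{j-1}+V_{\rm right}-V_{\rm left})\ \ge\ \psi_j'(s_t)\ \ge\ 0 .$$
In particular,
$$\langle g,v\rangle=\alpha(1-\phi/2)+\beta(1-\phi^2)-\phi .$$

If $1\le s_t\le2r_j$, then $\alpha\ge4$ and $\langle g,v\rangle\ge1$, which is excluded. So either $s_t<1$ and $\chi_t=0$ near $x$, or $s_t>2r_j$ and $\chi_t=1$ near $x$. We continue to the left or right child accordingly.

Suppose that the descent ends at a leaf $t-1$ other than the last. Then $\pi_t=1$, and the descent turned left at vertex $t$. At that vertex, $\beta=128/\eta$ and $s_t=\eta(\phi-\frac12)<1$.

If $\eta\le4$, then $\beta(1-\phi^2)\ge128/\eta^3\ge2$, so $\langle g,v\rangle\ge1$. If $\eta>4$, then $\phi<3/4$ and $\|y\|^2>15/16$, and one of the following holds.

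- $\phi\le-1/2$. Then $\langle g,v\rangle\ge1/2$.
- $-1/2<\phi<0$ and $\beta\ge1$. Then $\langle g,v\rangle\ge3/4$.
- Otherwise, $|\phi|<3/4$ and $1+\alpha/2+\beta\phi\ge1/2$. The component of $g$ orthogonal to $v$ then has norm at least $\frac12\sqrt{15/16-9/16}>1/4$.

Each case contradicts the hypothesis. So the descent ends at the last leaf, and it turns right at vertex $2^J-1$. ∎

### C.2 Towards the proof of the lower bound

Let $S=\lceil32\ln(8n2^J)\rceil$, and assume that $S$ divides $d'$. Draw the secrets independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. Split the coordinates into $S$ equal parts. This writes $v_t=\sum_{b=1}^Sv_{t,b}$ as a sum of *shares*.

Put $\bar m=\max\{1,64(m-1)\}$. An example $\xi=(\xi^{t,b})$ consists of independent Bernoulli variables with mean $1/\bar m$. It defines
$$F(x;\xi)=F_a(x),\qquad a_t=\bar m\sum_b\xi^{t,b}v_{t,b}.$$
Thus $\mathbb Ea_t=v_t$ and $\mathbb E\|a_t-v_t\|^2=\bar m-1\le64(m-1)$.

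Fix an algorithm and its seed, and consider only events up to time $T$. Let $Q_{t,b}$ be the set of calls that are issued in $A_{t-1}$ and whose example has $\xi^{t,b}=1$. A set $W$ of events *exposes* share $b$ of secret $t$ if some call of $Q_{t,b}$ is answered in $W$.

**Lemma 10.** *With probability at least $7/8$ over the examples, the following holds for every secret $t$ and node $i$. There is a set $W_{t,i}$ that contains all events of node $i$ outside $A_t$, has capacity at most $S(\delta-1)$, and exposes at most $S/16$ shares of secret $t$. These sets do not depend on the secrets.*

*Proof.* Let $w$ be the last event of node $i$ outside $A_t$. It exists, since no event at time $0$ is fed.

Color the example indices independently and uniformly with $\bar m$ colors. This partitions the calls issued in $A_{t-1}$ into $\bar m$ classes, each distributed as $Q_{t,b}$. Since $w\notin A_t$, at most $m-1$ classes have flow at least $\delta$ to $w$. Hence
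$$\Pr[\operatorname{flow}(Q_{t,b}\to w)\ge\delta]\le(m-1)/\bar m\le1/64 .$$

These outcomes are independent over $b$. The probability that more than $S/16$ of them occur is at most
$$(1+3/64)^S4^{-S/16}\le e^{-S/32}\le\frac1{8n2^J}.$$

For every other $b$, choose a set of capacity at most $\delta-1$ that contains $w$ and no answer event of $Q_{t,b}$. Let $W_{t,i}$ be the intersection of these sets. Its capacity is at most $S(\delta-1)$. Since this is finite, no memory edge enters it, so it contains all earlier events of node $i$. A union bound over $(t,i)$ completes the proof. ∎

**Lemma 11.** *Fix examples for which the sets of Lemma 10 exist, and suppose that $S(\delta-1)\le d'/64$. With probability at least $1-n2^J(N+1)e^{-d'/50}$ over the secrets, for all $t$ and $i$, no query or output chosen in $W_{t,i}$ hits $t$.*

*Proof.* Call such a hit a *violation*. Fix $(t,i)$ and put $W=W_{t,i}$. Condition on all other secrets and on the shares of $v_t$ that $W$ exposes.

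Define a surrogate oracle from the formula for $F$ as follows. Replace $\chi_t$ and $\psi_{j(t)}(s_t)$ by zero, and delete the unexposed shares from $a_t$. There are at most $2^{d'/64}$ possible contents of the links entering $W$. For each, simulate the algorithm inside $W$ with the surrogate oracle. This is well defined, because every call answered in $W$ is issued in $W$.

The simulations produce a list of at most $(N+1)2^{d'/64}$ points, independent of the unexposed signs. Let $z$ be block $j(t)$ of a listed point. A hit requires $\langle v_t,z\rangle>\|z\|/2$. The exposed shares contribute at most $\|z\|/4$. By Hoeffding's inequality, the other shares contribute more than $\|z\|/4$ with probability at most $e^{-d'/32}$. So some listed point hits $t$ with probability at most
$$(N+1)2^{d'/64}e^{-d'/32}\le(N+1)e^{-d'/50}.$$

Now suppose that an earliest violation of the real run belongs to $(t,i)$. Consider any call answered in $W$ by that time. It was issued in $W$ strictly earlier, so its query does not hit $t$, and (L1) applies.

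If this call was issued in $A_{t-1}$, its hint contains only exposed shares. Otherwise it was issued in some $W_{t-1,i'}$. Its query then does not hit $t-1$, and by (L2) the hint has no effect. In both cases the surrogate answer equals the real answer.

The simulation with the real link contents therefore reproduces the violating point, so this point is on the list. A union bound over $(t,i)$ finishes the proof. ∎

### C.3 Proofs of the main theorems

**Proof of Theorem 1.** Let $J$ be the largest integer with $2^J\le R/(16C_1^2)$. Then $J\le\Lambda$, $S=O(\Lambda)$ and $2^J-1\ge\lceil cR\rceil$. Put $d'=S\lfloor d/(JS)\rfloor$, and let the objective ignore any remaining coordinates.

The dimension hypothesis gives $d'\ge d/(2J)$ and $n2^J(N+1)e^{-d'/50}\le1/8$. For small $c_0$, we also have
$$S(\delta-1)\le c_0Sd/\Lambda^2\le d'/64 .$$

With $\lambda=4C_1\varepsilon/L$, use the rescaled loss $4\varepsilon\lambda F(x/\lambda;\xi)$. By Lemma 8, its mean is $L$-smooth and has initial gap at most $16C_1^2\varepsilon^22^J/L\le\Delta$. The gradient variance is at most $1024C_1\varepsilon^2(m-1)$, which is at most $\sigma^2$ when $c_0\le1/(1024C_1)$.

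By Lemma 9, success means that $\hat x/\lambda$ hits $t=2^J-1$. Since $T<T_t$, the output event lies outside $A_t$. By Lemmas 10 and 11, this happens with probability at most $1/8+1/8$ for every seed. Averaging over the seed, some fixed choice of secrets gives success probability at most $1/4$. ∎

**Proof of Theorem 2.** *Parameters.* Let $D=2^H$ be the least power of two with $D\ge C_2\Lambda^4R$. If $T_D=\infty$, there is nothing to prove. Otherwise take the stages and colorings of Appendix A, and set
$$\beta=\max\Big\{1,\frac{32(\sigma^2+\varepsilon^2)}{\mu\varepsilon^2}\Big\},\qquad\gamma=\frac1{\beta L},\qquad K=\lceil64\beta R\rceil .$$
Since $\mu\ge m/(2g(H+1)^2)$ and $g=O(\Lambda)$, we have $\beta=O(H^2\Lambda)$. So $K\rho=O(H^2\Lambda^2R)$. Also $H=O(\Lambda+\log C_2)$. For a large universal $C_2$, this gives $K\rho\le D/2$. By Lemma 4, all sets $B_j$ used by the algorithm are nonempty.

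Choose a prime $p$ that exceeds $n+\mu+32K\mu\sqrt d\,(1+\sigma/\varepsilon)$ by at most a factor of two. A symbol has $\omega=\lceil\log_2p\rceil=O(\Lambda)$ bits.

*Communication.* Set $c'_e=\lfloor c_e/(4\omega)\rfloor$. Assumption 4 gives $c'_e\ge c_e/(8\omega)$. Measured in symbols, the flows of Lemma 5 are therefore at least $\kappa=\lceil\delta'/(8\omega)\rceil$.

Split the coordinates into $r=\lceil d/\kappa\rceil=O(\Lambda^5)$ blocks. Run each stage in $r$ consecutive aligned windows, one per block, before starting the next stage. In each window, Lemma 7 uses $3c'_e$ symbols per link.

A further $c'_e$ symbols multicast the block of $Z^{(k)}\bmod p$ from $B_{j-1}$ to $B_j$. The multicast theorem applies because all nodes of $B_{j-1}$ know this block and together have flow at least $\kappa$ to each receiver. Thus every worker knows the whole iterate before making its calls. As long as the coordinates of the integer vectors $Z^{(k)}$ stay in $(-p/2,p/2)$, CGP performs its recursion exactly.

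*Convergence.* In exact integer arithmetic, the recursion is $x^{(k+1)}=x^{(k)}-\gamma G^{(k)}$ with $G^{(k)}=\frac{\varepsilon}{\mu\sqrt d}\sum_lg_l$. The randomized rounding is unbiased and adds variance at most $\varepsilon^2/4$ per example. So $G^{(k)}$ is an unbiased estimate of $\nabla f(x^{(k)})$ with variance at most $(\sigma^2+\varepsilon^2)/\mu$.

Since $\gamma\le1/L$, the usual descent inequality (Ghadimi & Lan, 2013) gives
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^{(k)})\|^2\le\frac{2\Delta}{\gamma K}+\gamma L\,\frac{\sigma^2+\varepsilon^2}{\mu}\le\frac{\varepsilon^2}{16}.$$
Hence $\|\nabla f(x^{(k^*)})\|\le\varepsilon$ with probability at least $15/16$.

The same bound gives $\mathbb E\sum_{k<K}\|G^{(k)}\|\le2K(\sigma+\varepsilon)$. By Markov's inequality, with probability at least $7/8$ every $Z^{(k)}$ satisfies
$$\|Z^{(k)}\|_\infty\le16K\mu\sqrt d\,(1+\sigma/\varepsilon)<p/2 .$$
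CGP therefore succeeds with probability at least $13/16$.

*Time.* Waiting for an aligned window costs less than one window per stage. The total time is at most
$$(r+1)\,U\sum_{j\le D/2}2^{\nu(j)}\le(r+1)\,UDH .$$
Since $U\le P+4HT_D/D$, this is $O(\Lambda^7T_D+\Lambda^6PD)$. The bound follows from $D=O(\Lambda^4R)$. ∎

**Proof of Theorem 3.** A single worker feeds itself with $m$ calls, so $\theta^*\le m\min_ih_i$. For $T\le R\theta^*$, we have $N\le n(T+1)$, and the dimension hypothesis of Theorem 1 holds. Since $R\ge Cn$, Lemma 6 gives $T_{\lceil cR\rceil}\ge cR\theta^*/4$. Theorem 1 now gives the lower bound.

For the upper bound, multiply all bandwidths by an integer $a=O(\Lambda)$ large enough for Assumption 4. This does not increase any $T_j$. By Theorem 2 with $P=1$ and Lemma 6, CGP needs time $O(\Lambda^{11}R\theta^*)$ on the enlarged network.

The original network simulates the enlarged one by executing time $k$ at time $ak$. A message of $ab_{ij}$ bits is sent at times $ak,\dots,ak+a-1$ and arrives by time $a(k+\tau_{ij})$. A call issued at time $k$ is issued at time $ak$, which is again a multiple of $h_i$. The total time is $O(\Lambda^{12}R\theta^*)$. ∎
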